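# Qualitative Decision Making Under Possibilistic Uncertainty: A short proof of the representation theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng (2005) characterized the binary possibilistic utility (PU) by four axioms modeled on those of Expected Utility (EU). We give a short, self-contained proof of this theorem. It rests on one identity: a canonical lottery lying between two others is a mixture of them, with its own coordinates as weights. This identity yields the order on canonical lotteries in one direction and continuity in the other. We then compare the argument with earlier proofs and obtain the theorem for the refined binary possibilistic utility in a few more lines.

## 1 INTRODUCTION

When uncertainty can only be assessed on an ordinal scale, possibility theory offers an alternative to probability. Dubois and Prade (1995) gave it a decision theory in the style of von Neumann and Morgenstern. Giang and Shenoy (2001) introduced PU, which covers both the pessimistic and the optimistic criteria. Their axioms prescribe the ranking of the canonical lotteries, those involving only the best and the worst consequences.

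The central result of Weng (2005, Theorem 3) is that this ranking need not be postulated: total preorder, non triviality, weak independence and continuity characterize PU. The proof recovers the axioms of Giang and Shenoy by case analysis and invokes their theorem in both directions. Weng (2006) gave a second proof, for semirings satisfying two solvability conditions. The 2005 paper also states a representation theorem for a refinement of PU (Theorem 6), justified by analogy with Giang and Shenoy.

We prove both theorems from the definitions, using no earlier result. The printed statements omit the normalization of the best and worst utilities, and Theorem 6 has a strict inequality in place of a weak one. We correct these slips and show that the corrections are needed.

Section 2 fixes the framework. Section 3 proves the main theorem, and Section 4 relates the proof to previous ones. Section 5 treats the refined criterion and Section 6 concludes.

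## 2 BINARY POSSIBILISTIC UTILITY

Let $X=\{x_1,\dots,x_n\}$ be the set of consequences. Let $V$ be a totally ordered scale with bottom $0$ and top $1\neq0$, whose max and min are written $\vee$ and $\wedge$. A *lottery* is a function $\pi:X\to V$ that takes the value $1$. A consequence $x$ also stands for the lottery equal to $1$ at $x$ and $0$ elsewhere. Compound lotteries are identified with simple ones by:

$(R)$ (Reduction) $\quad[\lambda_1/\pi_1,\dots,\lambda_m/\pi_m](x)=\bigvee_i\big(\lambda_i\wedge\pi_i(x)\big)$.

Preferences form a relation $\succsim$ on lotteries, with strict part $\succ$ and symmetric part $\sim$. The framework includes two distinct consequences $\overline x$ and $\underline x$, the best and the worst: $\overline x\succsim x\succsim\underline x$ for all $x\in X$.

The utility scale is $U_V=\{\langle\lambda,\mu\rangle\in V^2:\lambda\vee\mu=1\}$, ordered by
$$\langle\lambda,\mu\rangle\ge\langle\lambda',\mu'\rangle\iff\lambda\ge\lambda'\text{ and }\mu\le\mu'.$$
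This order is total. It rises from $\langle0,1\rangle$ to $\langle1,1\rangle$ along the first coordinate, then to $\langle1,0\rangle$ along the second.

We use a pair $\sigma=\langle\lambda,\mu\rangle\in U_V$ in two further ways. First, we identify it with the canonical lottery $[\lambda/\overline x,\mu/\underline x]$. Utilities are then lotteries, with $\overline x=\langle1,0\rangle$ and $\underline x=\langle0,1\rangle$. Second, it supplies the weights of the *mixture*
$$\sigma(\pi,\pi')=[\lambda/\pi,\mu/\pi'].$$
By $(R)$,
$$\sigma(\pi,\pi)=\pi,\qquad\sigma(\overline x,\underline x)=\sigma.\tag{1}$$

Given a basic utility assignment $u:X\to U_V$, define
$$PU(\pi)=\bigvee_{x\in X}\big(\pi(x)\wedge u(x)\big),\tag{2}$$
where the operations act on each coordinate. This pair is in $U_V$ because $\pi(x)=1$ for some $x$. The definition and the distributivity of $\wedge$ over $\vee$ give
$$PU(x)=u(x),\qquad PU\big(\sigma(\pi,\pi')\big)=\sigma\big(PU(\pi),PU(\pi')\big).\tag{3}$$
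We call $u$ *anchored* if $u(\overline x)=\langle1,0\rangle$ and $u(\underline x)=\langle0,1\rangle$. In that case (2) gives
$$PU(\sigma)=\sigma\quad\text{for all }\sigma\in U_V.\tag{4}$$

## 3 A NEW PROOF

In this notation, with $\sigma,\tau$ ranging over $U_V$, the axioms of Weng (2005) read:

$(C1)$ (Total preorder) $\succsim$ is a complete preorder.

$(C2)$ (Non triviality) $\sigma\sim\tau\Rightarrow\sigma=\tau$.

$(C3)$ (Weak independence) $\pi_1\succsim\pi_2\Rightarrow\sigma(\pi_1,\pi)\succsim\sigma(\pi_2,\pi)$.

$(C4)$ (Continuity) $\pi_1\succ\pi_2\succ\pi_3\Rightarrow\exists\sigma,\ \sigma(\pi_1,\pi_3)\sim\pi_2$.

Applying $(C3)$ in both directions gives:

$(B3)$ (Substitutability) $\pi_1\sim\pi_2\Rightarrow\sigma(\pi_1,\pi)\sim\sigma(\pi_2,\pi)$.

Both $(C3)$ and $(B3)$ also apply to the second argument of a mixture, since the two weights can be exchanged.

We need two lemmas. The first is the identity announced in the abstract.

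**Lemma 1** *If $\tau\ge\sigma\ge\rho$ in $U_V$, then $\sigma(\tau,\rho)=\sigma$.*

**Proof.** Write $\tau=\langle a,b\rangle$, $\sigma=\langle\lambda,\mu\rangle$ and $\rho=\langle c,d\rangle$. Since $a\ge\lambda\ge c$ and $b\le\mu\le d$,
$$\sigma(\tau,\rho)=\big\langle(\lambda\wedge a)\vee(\mu\wedge c),\ (\lambda\wedge b)\vee(\mu\wedge d)\big\rangle=\langle\lambda,\mu\rangle.\qquad\blacksquare$$

**Lemma 2** *Let $\succsim$ be a preorder satisfying $(B3)$. If $x\sim u(x)$ for all $x\in X$, then $\pi\sim PU(\pi)$ for every lottery $\pi$.*

**Proof.** The property holds for consequences. It passes from $\pi$ and $\pi'$ to their mixtures, because $(B3)$ and (3) give
$$\sigma(\pi,\pi')\sim\sigma\big(PU(\pi),PU(\pi')\big)=PU\big(\sigma(\pi,\pi')\big).$$
Finally, every lottery $\pi$ is built from consequences by mixtures. Number $X$ so that $\pi(x_1)=1$, and set
$$\pi_2=[\pi(x_1)/x_1,\ \pi(x_2)/x_2],\qquad\pi_k=[1/\pi_{k-1},\ \pi(x_k)/x_k]\quad(3\le k\le n).$$
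Each pair of weights is in $U_V$, and $\pi_n=\pi$. ∎

We can now prove the main theorem.

**Theorem 1** (Weng (2005), Theorem 3) *Under $(R)$, Axioms $(C1)$–$(C4)$ hold if and only if there is an anchored $u:X\to U_V$ such that, for all lotteries $\pi,\pi'$,*
$$\pi\succsim\pi'\iff PU(\pi)\ge PU(\pi').$$

**Proof.** ($\Rightarrow$) Each consequence $x$ is indifferent to some $u(x)\in U_V$. Indeed, either $x$ is indifferent to $\overline x$ or $\underline x$, or $(C4)$ applies to $\overline x\succ x\succ\underline x$. We take $u(\overline x)=\overline x$ and $u(\underline x)=\underline x$. By Lemma 2, $\pi\sim PU(\pi)$ for all $\pi$. So it suffices to show that $\succsim$ and $\ge$ agree on $U_V$.

Let $\tau\ge\sigma$. Two uses of (1) and $(C3)$ give
$$\tau=\tau(\overline x,\underline x)\succsim\tau(\underline x,\underline x)=\underline x,\qquad\text{hence}\qquad\tau=\sigma(\tau,\tau)\succsim\sigma(\tau,\underline x)=\sigma,\tag{5}$$
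where the last equality is Lemma 1. By $(C2)$ the preference is strict when $\tau>\sigma$. Since $\ge$ is total, the two relations agree.

($\Leftarrow$) Axiom $(C1)$ holds because $\ge$ is a total order, and $(C2)$ follows from (4).

On $U_V$, each coordinate of $\sigma(\tau,\rho)$ is a nondecreasing function of the same coordinate of $\tau$. So $\tau\ge\tau'$ implies $\sigma(\tau,\rho)\ge\sigma(\tau',\rho)$, and (3) gives $(C3)$.

For $(C4)$, take $\sigma=PU(\pi_2)$. By (3) and Lemma 1,
$$PU\big(\sigma(\pi_1,\pi_3)\big)=\sigma\big(PU(\pi_1),PU(\pi_3)\big)=\sigma=PU(\pi_2).\qquad\blacksquare$$

The proof does not require $V$ to be finite. As in Weng (2006), the direct implication does not use the completeness of $\succsim$.

**Remark.** Anchoring is explicit in Giang and Shenoy (2001) but unstated in Weng (2005). It cannot be omitted, since a constant $u$ violates $(C2)$.

It also costs no generality, because every $u$ representing a relation that satisfies $(C2)$ is anchored. To see this, put $\tau=u(\overline x)$ and $\rho=u(\underline x)$, so that $\tau\ge\rho$. By (1), (3) and Lemma 1, $PU(\tau)=\tau(\tau,\rho)=\tau=PU(\overline x)$. Hence $\tau=\overline x$ by $(C2)$. Likewise $PU(\rho)=\rho(\tau,\rho)=\rho=PU(\underline x)$ gives $\rho=\underline x$.

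## 4 RELATION TO PREVIOUS PROOFS

The two earlier proofs and ours perform the same three tasks, compared in Table 1. The solvability conditions of Weng (2006) are called $E_1$ and $E_2$. The first provides a common difference between the coordinates of two comparable pairs. The second factors any pair of weights as their sum times a normalized pair.

Table 1: The work done in each proof

| Task | Weng (2005), with Giang and Shenoy (2001) | Weng (2006) | This paper |
|---|---|---|---|
| Reduce a lottery to a canonical one | Substitutes in $n$ branches at once, without deriving this from the binary axiom | Two inductions, using $E_2$ | One induction (Lemma 2) |
| Order the canonical lotteries | A four-parameter inequality in three cases, then two cases for the converse | Four equations, solved by $E_1$ and $E_2$ | Line (5), from Lemma 1 |
| Verify continuity | Two cases, after invoking the earlier theorem | Another system, solved by $E_1$ and $E_2$ | Lemma 1 again |

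There are two savings. The last two tasks follow from the same identity, so no weights have to be solved for. In addition, building a lottery outward from a fully possible consequence keeps every partial lottery normalized, so no weights have to be factored. The proof of Weng (2006) has a wider scope: it includes probability, where Lemma 1 fails.

Several ingredients are inherited. Reduction to canonical lotteries is the method of Luce and Raiffa (1957), and the conclusion of Lemma 2 appears in Giang and Shenoy (2001, proof of Lemma 1). Induction on the number of consequences is standard. As we recall it, the proof of Dubois and Prade (1995) also starts from a fully possible consequence. Writing the worse canonical lottery as a mixture of the better one and $\underline x$ is a classical device in EU theory (see Fishburn (1970)). Finally, the choice $\sigma=PU(\pi_2)$ is due to Weng (2005), whose verification of $(C4)$ establishes the equality of Lemma 1 by cases. Our observation is that this equality needs no cases and also proves the direct implication.

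## 5 REFINED BINARY POSSIBILISTIC UTILITY

To separate more lotteries, Weng (2005) replaces $V$ by a scale $W$ that records the degrees met along each branch of a compound lottery.

A *word* is a finite list of elements of $V\setminus\{0,1\}$, sorted upward and padded with $1$'s. The empty word is written $1$. Words are ordered lexicographically, and a symbol $0$ is placed below all of them. An element $\alpha=(\alpha_1,\alpha_2,\dots)$ of $W$ is a finite list of words, sorted downward and padded with $0$'s. We embed $V$ in $W$ by sending $0$ to the empty list and $\lambda>0$ to the list whose only word is $(\lambda)$.

The sum $\alpha\triangledown\beta$ merges the two lists. The product $\alpha\triangle\beta$ lists the merges of each word of $\alpha$ with each word of $\beta$.

This description settles three points that the source leaves loose:

- Lists differing only by padding are identified, as its order cannot separate them.
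- Zero is absorbing on both sides. This is needed for a mixture of $\overline x$ and $\underline x$ to give degree $0$ to the other consequences.
- Repetitions are deleted in its definitions but kept in its Example 2. We allow either convention, so lists may be read as sets or as multisets.

Under either convention, merging is a union and $\triangle$ is computed pair by pair. Both operations are therefore associative and commutative, with neutral elements $0$ and $1$, and $\triangle$ distributes over $\triangledown$.

Call $\alpha$ *full* if it contains the word $1$. Fullness is preserved by adding any element or multiplying by a full one. A *refined lottery* is a function $X\to W$ with at least one full value. The scale $U_W$ consists of the pairs with a full coordinate, again viewed as canonical lotteries and as weights. Replacing $\vee,\wedge$ by $\triangledown,\triangle$ in $(R)$ and (2) defines the reduction rule $(RR)$ and the criterion $RPU$, which takes values in $U_W$.

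For distinct pairs, let $i$ be the first index with $(\alpha_i,\beta_i)\ne(\alpha'_i,\beta'_i)$, and set
$$\langle\alpha,\beta\rangle>^-_W\langle\alpha',\beta'\rangle\iff\beta_i<\beta'_i\ \text{ or }\ (\beta_i=\beta'_i\text{ and }\alpha_i>\alpha'_i).$$
This lexicographic comparison is a strict total order. The axioms are:

$(A1)$ (Preorder) $\succsim$ is a preorder on refined lotteries.

$(A2^-)$ (Pessimistic monotonicity) For $\sigma,\tau\in U_W$, $\ \tau\succ\sigma\iff\tau>^-_W\sigma$.

$(A3)$ (Substitutability) $(B3)$ holds for refined lotteries and all $\sigma\in U_W$.

$(B4)$ (Continuity) Every consequence is indifferent to an element of $U_V$.

**Theorem 2** (Weng (2005), Theorem 6) *Under $(RR)$, Axioms $(A1)$, $(A2^-)$, $(A3)$ and $(B4)$ hold if and only if there is an anchored $u:X\to U_V$ such that, for all refined lotteries $\pi,\pi'$,*
$$\pi\succsim\pi'\iff RPU(\pi)\ge^-_W RPU(\pi').$$

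The printed statement has $>^-_W$ on the right, which contradicts reflexivity. It also omits anchoring, although a constant $u$ violates $(A2^-)$.

**Proof.** Equations (3) and (4) use only the algebraic laws noted above, so they hold for $RPU$ and $U_W$. The proof of Lemma 2 then applies as written, with $X$ numbered so that $\pi(x_1)$ is full.

($\Rightarrow$) By $(B4)$ and reflexivity, choose an anchored $u$ with $x\sim u(x)$ for all $x$. Lemma 2 gives $\pi\sim RPU(\pi)$. Since $\ge^-_W$ is total, $(A2^-)$ and reflexivity show that it agrees with $\succsim$ on $U_W$. Transitivity gives the representation.

($\Leftarrow$) Axiom $(A1)$ is immediate, and $(A2^-)$ follows from (4). Indifference means equality of $RPU$, so (3) gives $(A3)$. Finally, $RPU(u(x))=u(x)=RPU(x)$ gives $(B4)$. ∎

Avoiding factorization matters here, because $E_2$ fails in $W$ as soon as $V$ has elements $0<s<t<1$. The product of $s\triangledown t$ with a full element contains both words $(s)$ and $(t)$, so it equals neither $s$ nor $t$. Hence the derivation of simultaneous substitution in Weng (2006) does not extend to refined lotteries, while Lemma 2 does.

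## 6 CONCLUSION

Once utilities are read as canonical lotteries, the axiomatization of PU reduces to two facts. Substitutability makes each lottery indifferent to its own utility. The identity $\sigma(\tau,\rho)=\sigma$ for $\tau\ge\sigma\ge\rho$ then accounts for both the order on utilities and continuity. For the refined criterion the order is postulated, and the first fact suffices.
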